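\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\mmd}{d_{\mathrm{MMD}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Curse of Dimensionality in Kernel Robust Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust hypothesis testing is studied when the uncertainty sets are maximum mean discrepancy (MMD) balls built from $m$ training samples in $\R^d$. Such balls contain the true distributions at a radius that does not depend on $d$. It is shown that the minimax error probability nevertheless suffers from the curse of dimensionality for every fixed bounded kernel, provided that the balls contain the true distributions and the radius is at least of the order of the sampling error. For two Gaussian distributions whose means are a fixed distance $2a$ apart in an unknown direction, the number of training samples needed to bring the single-sample minimax error within $\epsilon$ of the Bayes error is $\binom{d+\lceil1/\epsilon\rceil}{d}^{\Theta(1)}$, uniformly over large $d$ and small $\epsilon$. A Gaussian kernel attains this order. The regime where $m$ is polynomial in $d$ is then solved for distributions that are standard Gaussian outside one hidden direction. If $q$ is even, $d^q\ll m\ll d^{q+2}$ and the radius is of order $m^{-1/2}$, the problem with a Gaussian or Laplacian kernel of scale $\sqrt d$ is asymptotically equivalent to testing between two one-dimensional moment classes of order $q$. Selecting among $\exp(o(d/\log d))$ arbitrary kernels does not improve this limit. For the Gaussian pair, the smallest sufficient power of $d$ is asymptotic to $\pi^2a\gamma(a)/(6\epsilon)$ as $\epsilon\to0$, where $\gamma$ is the standard normal density.
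\end{abstract}

\section{Introduction}
Optimal hypothesis tests are designed from the distributions under the two hypotheses, and these are seldom known exactly. Robust hypothesis testing replaces each distribution by an uncertainty set and minimizes the worst-case error probability. Classical choices are contamination neighborhoods \cite{huber}, relative entropy balls \cite{levy,gul} and moment classes \cite{pandit,magesh}. When only training samples are available, the sets can be centered at the empirical distributions. If they contain the true distributions, the minimax error is then a guarantee on the performance of the test.

This was done with Wasserstein balls in \cite{gao}. With $m$ training samples in dimension $d$, such balls generally need a radius of order $m^{-1/d}$ to contain the true distributions. Sun and Zou \cite{sunzou} proposed balls in the maximum mean discrepancy (MMD) \cite{gretton}, for which a radius of order $m^{-1/2}$ suffices in every dimension. MMD balls are also used in distributionally robust optimization \cite{staib,zhu,dellaporta}.

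A small radius need not make the sets easy to separate. The experiments in \cite{sunzou} show performance deteriorating with $d$ for two Gaussian distributions at a fixed relative entropy. This leaves open the question that motivates the method: how many training samples does a good guarantee require in high dimension, and can a better kernel reduce that number? It is also observed in \cite{sunzou} that MMD balls generalize moment classes, and one may ask how much the generalization gains.

Related results concern other problems. Kernel two-sample tests lose power as the dimension grows \cite{reddi}, and the order of the moments that they detect is tied to the sample size \cite{yan}. Kernel regression with polynomially many samples fits only a low-degree polynomial, so that its risk follows a staircase \cite{ghorbani}. Averaging over nearly orthogonal functions gives lower bounds for learning with any fixed kernel \cite{kamath}. These results do not determine the robust error. Two shifted Gaussians already differ in their first moments and have a linear Bayes classifier, so they are an easy case for both detection and learning. The difficulty found here comes from the other distributions that the balls must contain.

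\subsection{Main Contributions}
We first consider $\mathcal N(0,I)$ against $\mathcal N(2au,I)$, with $a$ fixed and $u$ an unknown unit vector. We determine the training sample size needed for excess minimax error $\epsilon$, up to a constant factor in its logarithm, jointly in $d$ and $\epsilon$ (Theorem~\ref{thm:all}). The lower bound holds for every bounded kernel and most directions $u$, and a Gaussian kernel attains it. In a fixed large dimension the best excess error is $m^{-\Theta(1/d)}$. The type of rate that MMD balls remove from the radius therefore returns in the error probability.

We then let $m$ grow polynomially in $d$, for general pairs that differ along one hidden direction. Away from the transitions at even powers of $d$, we show that standard MMD balls become statistically equivalent to moment classes, for every fixed number of test samples (Theorem~\ref{thm:stair}). No kernel has a better limit, even if it is selected from $\exp(o(d/\log d))$ candidates with knowledge of the true distributions. For the Gaussian pair, $\exp(O(d))$ candidates remove the obstruction.

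Finally, we find the asymptotic minimax error of the moment classes of the Gaussian pair, including the constant (Theorem~\ref{thm:moment}). This gives the sharp power of $d$ as $\epsilon\to0$.

All of these results concern balls that contain the true distributions. The lower bounds, expressed in terms of $m$, also require a radius at least of the order of the sampling error, as defined in Section~\ref{sec:model}. We do not address the cost of computing the minimax test.

Several tools are borrowed. Moment-matching perturbations in a hidden direction, and their correlation bound, come from statistical query lower bounds \cite{dks}. Their construction by $L^1$ duality appears in \cite{dkpz}, and lattice distributions in a hidden direction appear in \cite{bruna}. Certifying a classifier through matched moments is the approach of \cite{gollakota} to testable learning. Our asymptotically optimal test is built from an extremal function studied by Vaaler \cite{vaaler}.

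\subsection{Paper Organization}
Section~\ref{sec:model} formulates the problem. Section~\ref{sec:all} gives the bounds that hold jointly in $d$ and $\epsilon$. Section~\ref{sec:poly} treats polynomially many training samples. Section~\ref{sec:conclusion} concludes, and the longer proofs are in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:model}
Samples take values in $\R^d$. Denote by $\gamma$ the standard normal density and law on $\R$, and by $\gamma_d$ the law $\mathcal N(0,I)$ on $\R^d$. Directions are unit vectors, and sets of directions are measured by the uniform probability on the sphere.

\subsection{Maximum Mean Discrepancy (MMD)}
A kernel is a measurable positive semidefinite function $k$ whose reproducing kernel Hilbert space (RKHS) $\cH$ is separable. All kernels are bounded, and are normalized so that $k(x,x)\le1$. For a finite signed measure $P$ let $\mu_P=\int k(x,\cdot)\,dP$, and let $\mmd(P,P')=\|\mu_P-\mu_{P'}\|_\cH$. Define
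\begin{equation}
s_k^2=\int\|k(x,\cdot)-\mu_{\gamma_d}\|_\cH^2\,d\gamma_d(x)\le1.
\end{equation}
Then $s_k/\sqrt m$ is the root mean square MMD between $\gamma_d$ and the empirical distribution of $m$ samples from it. We call it the sampling error. The Gaussian kernel with bandwidth $\sigma$ is $\exp(-\|x-y\|^2/(2\sigma^2))$.

\subsection{Problem Setup}
Fix two continuous, strictly positive densities $\nu_0,\nu_1$ on $\R$ with all moments finite. In the \emph{hidden-direction model}, the true distribution $P_l^u$ under $H_l$ is the law of $Tu+Z$. Here $T\sim\nu_l$, and $Z$ is an independent standard Gaussian vector in $u^\perp$. The \emph{Gaussian shift model} is the case
\[
P_0^u=\mathcal N(0,I),\qquad P_1^u=\mathcal N(2au,I),\qquad a>0,
\]
which is the model of the experiment on dimension in \cite{sunzou}. Its single-sample Bayes error is $R^*=\int_a^\infty\gamma(t)\,dt$.

Let $\hat Q_l$ be the empirical distribution of $m$ training samples from $P_l^u$. The uncertainty sets are
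\begin{equation}
\cP_l=\{P:\mmd(P,\hat Q_l)\le\theta\},\qquad l=0,1.
\end{equation}
We call them \emph{covering} if $P_l^u\in\cP_l$ for both $l$. By McDiarmid's inequality, the radius
\begin{equation}\label{eq:radius}
\theta=\sqrt{2/m}\,\big(1+\sqrt{\log(1/\delta)}\big)
\end{equation}
of \cite{sunzou} makes them covering with probability at least $1-2\delta$. Our theorems are deterministic statements about covering sets with arbitrary centers, so the radius may depend on the data.

For a test $\phi:(\R^d)^n\to[0,1]$, let $P_E(\phi)$ be the average of its two error probabilities under $n$ independent samples from $P_0^u$ and from $P_1^u$. Its worst-case error and the minimax error are
\begin{equation}
\bar P_E(\phi)=\frac12\sup_{P\in\cP_0}E_{P^n}[\phi]+\frac12\sup_{P\in\cP_1}E_{P^n}[1-\phi],\qquad R_n=\inf_\phi\bar P_E(\phi).
\end{equation}
For covering sets, $\bar P_E(\phi)\ge P_E(\phi)$.

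The moment class $\cM_q(\nu)$ consists of the distributions on $\R$ whose moments of order at most $q$ equal those of $\nu$. Denote by $R_n^{(q)}$ the minimax error with $n$ samples between $\cM_q(\nu_0)$ and $\cM_q(\nu_1)$.

\section{Training Sample Complexity for Arbitrary Kernels}\label{sec:all}
In this section, we work in the Gaussian shift model with one test sample. Let
\[
L=\log\binom{d+\lceil1/\epsilon\rceil}{d}.
\]

\subsection{Matching Lower and Upper Bounds}
\begin{theorem}\label{thm:all}
In the Gaussian shift model, there are positive constants $c,C,\epsilon_0,d_0$, depending only on $a$, such that the following hold for $d\ge d_0$ and $0<\epsilon\le\epsilon_0$.

1) For every kernel $k$, there is a set of directions $u$ of measure at least $1-e^{-cL}$ with the following property. For all covering sets with $\theta\ge s_ke^{-cL}$, every single-sample test satisfies
\begin{equation}\label{eq:either}
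P_E(\phi)\ge R^*+\epsilon\qquad\text{or}\qquad\bar P_E(\phi)\ge R^*+\sqrt\epsilon.
\end{equation}
In particular, $R_1\ge R^*+\epsilon$.

2) For the Gaussian kernel with $\sigma^2=\epsilon(d+\log(1/\epsilon))$ and every direction $u$, all covering sets with $\theta\le e^{-CL}$ satisfy $R_1\le R^*+\epsilon$.
\end{theorem}
\begin{proof}[Proof sketch]
A test that is close to the Bayes test changes abruptly near the decision boundary. Its error therefore increases when the null density is modulated along $u$ at a frequency of order $\epsilon^{-1/2}$. After a small correction, these modulations are nearly orthogonal for different $u$, so a fixed kernel detects few of them. For 2), we bound a smooth test from below by an RKHS function of norm $e^{O(L)}$. Appendix~\ref{app:all} contains the full proof.
\end{proof}

If the radius is at least the sampling error, Theorem~\ref{thm:all} shows that $m\ge e^{2cL}$ is necessary. With the radius \eqref{eq:radius} and fixed $\delta$, $m=e^{O(L)}$ is sufficient. The best kernel therefore has training sample complexity
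\begin{equation}
m=\binom{d+\lceil1/\epsilon\rceil}{d}^{\Theta(1)}.
\end{equation}
This is $d^{\Theta(1/\epsilon)}$ when $d\ge\epsilon^{-2}$, $e^{\Theta(d)}$ when $\epsilon$ is of order $1/d$, and $\epsilon^{-\Theta(d)}$ when $\epsilon\le d^{-2}$. The last case is the rate $m^{-\Theta(1/d)}$, and it occurs although both true densities are Gaussian.

\subsection{Other Choices of Features}
The lower bound does not depend on the round shape of the sets. It extends to confidence regions of any shape for finitely many fixed statistics.

\begin{proposition}\label{prop:features}
In the setting of Theorem~\ref{thm:all}, let $f:\R^d\to\R^M$ be fixed, bounded and measurable. Suppose that each uncertainty set has the form $\{P:E_P[f]\in B\}$, where $B\subset\R^M$ is computed from $m$ training samples. Suppose also that, whatever the sampling distribution, the set contains it with probability at least $1-\delta$. If $m,M\le e^{cL}$, then $R_1\ge R^*+\epsilon$ with probability at least $1-3\delta-e^{-cL}$ over a uniform direction and the training samples.
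\end{proposition}
\begin{proof}
See Appendix~\ref{app:features}.
\end{proof}

In contrast, the obstruction disappears if the kernel is aligned with the hidden direction. For a direction $v$, let $k_v(x,y)=\exp(-\ip v{x-y}^2/2)$.

\begin{proposition}\label{prop:learn}
In the Gaussian shift model, for every $\epsilon>0$ there are $\tau,\theta_0>0$, depending only on $a$ and $\epsilon$, with the following property. If $\|u-v\|\le\tau$, then all covering sets for $k_v$ with $\theta\le\theta_0$ satisfy $R_1\le R^*+\epsilon$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:features}.
\end{proof}

A suitable $v$ is obtained with high probability from the mean of a separate batch of $O(d)$ samples under $H_1$. For fixed $\epsilon$, a learned kernel thus needs $O(d)$ training samples, while every fixed kernel needs $d^{\Omega(1/\epsilon)}$.

\section{Exact Limits with Polynomially Many Training Samples}\label{sec:poly}
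In this section, we let $d\to\infty$ and identify the limiting testing problem.

\subsection{Equivalence with Moment Classes}
The upper bound applies to the kernels
\begin{equation}\label{eq:mixture}
k(x,y)=\int_0^\infty\exp\Big(-\frac{\|x-y\|^2}{2\beta d}\Big)\,\Pi(d\beta),
\end{equation}
where $\Pi$ is a fixed probability measure on $(0,\infty)$. They include the Gaussian and Laplacian kernels at the scale $\sqrt d$, which is the scale of the distances between samples. A channel means a Markov transition from one sample space to another.

\begin{theorem}\label{thm:stair}
Consider the hidden-direction model, and fix an even integer $q\ge0$.

1) Let $\mathcal K_d$ be a finite collection of kernels with $\log|\mathcal K_d|=o(d/\log d)$, and let $b_d\to\infty$. There are $\eta_d\to0$ and a set of directions of measure $1-o(1)$ on which the following holds. For every $k\in\mathcal K_d$ and all covering sets with $\theta\ge b_ds_kd^{-(q+2)/2}$, one channel maps every member of $\cM_q(\nu_l)$ to within total variation $\eta_d$ of $\cP_l$, for both $l=0,1$. Consequently, for all $n$,
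\[
R_n\ge R_n^{(q)}-n\eta_d.
\]

2) Let $q\ge2$, let $k$ be given by \eqref{eq:mixture}, and let $\theta=o(d^{-q/2})$. There is $\eta_d\to0$ such that, for every direction and all covering sets, the projection $x\mapsto\ip ux$ maps every member of $\cP_l$ to within total variation $\eta_d$ of $\cM_q(\nu_l)$. Consequently, for all $n$,
\[
R_n\le R_n^{(q)}+n\eta_d.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stair}.
\end{proof}

Take a kernel \eqref{eq:mixture} and the radius \eqref{eq:radius} with fixed $\delta$. For covering sets, most directions and every fixed $n$, Theorem~\ref{thm:stair} gives
\begin{equation}
R_n\to R_n^{(q)}\qquad\text{if}\qquad d^q\ll m\ll d^{q+2}.
\end{equation}
The limit is a staircase in $\log m/\log d$, with steps only at even integers. Since $R_n^{(0)}=1/2$, the guarantee is asymptotically that of a coin toss when $m\ll d^2$. This is so even in the Gaussian shift model, where the direction can be estimated as soon as $m\gg d$. The channels preserve each of the two error probabilities, so the equivalence also applies to unequal priors.

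Part 1) holds simultaneously for all kernels in $\mathcal K_d$, and therefore covers cross-validation and any other selection rule. The bound on $\log|\mathcal K_d|$ is tight up to the logarithmic factor. Indeed, the sphere has a $\tau$-net with at most $(3/\tau)^d$ points for $\tau\le1$, and Proposition~\ref{prop:learn} applies to the kernels $k_v$ indexed by this net.

\subsection{The Sharp Power of the Dimension}
We now evaluate the height of the steps.

\begin{theorem}\label{thm:moment}
In the Gaussian shift model, as $q\to\infty$ through even integers,
\[
R_1^{(q)}=R^*+(1+o(1))\,\frac{\pi^2a\gamma(a)}{6q}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The first $q$ moments of a Gaussian nearly determine the characteristic function below the frequency $\sqrt{2q}$, and allow large changes above it. Asymptotically least favorable distributions are obtained by sampling the two densities on a common lattice through their crossing point, with spacing close to $2\pi/\sqrt{2q}$. A band-limited randomized test attains the same error to first order. Appendix~\ref{app:moment} contains the full proof.
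\end{proof}

Call $\alpha$ \emph{sufficient} for $\epsilon$ if there are kernels $k_d$ and radii $\theta\ge s_{k_d}/\sqrt m$, with $m=\lceil d^\alpha\rceil$, for which the following holds for all large $d$: with probability at least $1/2$ over a uniform direction and the training samples, the sets are covering and $R_1\le R^*+\epsilon$. Let $\alpha(\epsilon)$ be the infimum of the sufficient values.

\begin{corollary}\label{cor:power}
In the Gaussian shift model,
\[
\lim_{\epsilon\to0}\epsilon\,\alpha(\epsilon)=\frac{\pi^2a\gamma(a)}6.
\]
Every kernel \eqref{eq:mixture}, with the radius \eqref{eq:radius} and $\delta=1/10$, attains this limit.
\end{corollary}
\begin{proof}
Let $q\ge2$ be even. If $R_1^{(q)}>R^*+\epsilon$, then no $\alpha<q+2$ is sufficient, by part 1) of Theorem~\ref{thm:stair}. If $R_1^{(q)}<R^*+\epsilon$, then every $\alpha>q$ is sufficient, by part 2). By Theorem~\ref{thm:moment}, each inequality holds for some even $q=(1+o(1))\pi^2a\gamma(a)/(6\epsilon)$.
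\end{proof}

The loss also affects the error under the true distributions. Use the kernel and radius of Corollary~\ref{cor:power}, with $m=\lceil d^\alpha\rceil$ for a large fixed $\alpha$. For covering sets and large $d$, we have $R_1-R^*=O(1/\alpha)$, and \eqref{eq:either} applies for most directions with $\epsilon=c/\alpha$. A test with $\bar P_E(\phi)\le R_1+1/\alpha$ cannot satisfy the second inequality in \eqref{eq:either}. Hence its true excess error is of order $1/\alpha$.

\subsection{Many Test Samples}
The moment classes also limit the error exponent. For the known Gaussian pair, the optimal Bayesian exponent is $a^2/2$.

\begin{proposition}\label{prop:exponent}
In the Gaussian shift model, let $q$ be even with $2\le q\le a^2$. Under the conditions of part 1) of Theorem~\ref{thm:stair}, as $d\to\infty$,
\[
\limsup_{n\to\infty}-\frac1n\log R_n\le\frac q2\log\frac{2ea^2}q+\log2+o(1).
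\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

For large $a$, guaranteeing a fixed fraction of the optimal exponent therefore requires $m\ge d^{\Omega(a^2)}$ as $d\to\infty$.

\section{Conclusion}\label{sec:conclusion}
We determined how many training samples covering MMD balls need in the Gaussian shift model, and showed that no fixed bounded kernel avoids the curse of dimensionality. In the hidden-direction model with polynomially many samples, the standard kernels have the best possible limiting error between consecutive even powers of $d$, and their balls are equivalent there to moment classes. For the Gaussian pair, learning the direction of the kernel reduces the sample size to $O(d)$.

The limiting error at the transitions, where $m$ is of order $d^q$, remains open. It would also be of interest to develop learned kernels with such guarantees beyond the Gaussian shift model.

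\appendices
\section{Useful Lemmas}
We use the following standard facts.

\emph{Hermite polynomials} \cite{janson}. The orthonormal polynomials $h_j$ of $L^2(\gamma)$ satisfy
\[
h_j'=\sqrt j\,h_{j-1},\qquad th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad\int e^{\ii yt}h_j\,d\gamma=\frac{(\ii y)^je^{-y^2/2}}{\sqrt{j!}}.
\]
For directions $u,v$, the inner product of $h_i(\ip u\cdot)$ and $h_j(\ip v\cdot)$ in $L^2(\gamma_d)$ is $\ip uv^j$ if $i=j$, and zero otherwise. A polynomial of degree at most $q$ satisfies $\|p\|_4\le3^{q/2}\|p\|_2$ under $\gamma$. By H\"older's inequality, it follows that $\|p\|_2\le3^q\|p\|_1$.

\emph{Truncated moment problem} \cite{schmudgen}. Suppose that a linear functional on the polynomials of degree at most $2N$ is strictly positive on $p^2$ for every nonzero $p$ of degree at most $N$. Then it is integration against a positive measure on $\R$.

\emph{Gaussian RKHS} \cite{steinwart}. In any orthonormal coordinates, with $y=x/\sigma$, the functions $e^{-\|y\|^2/2}y^{\mathbf j}/\sqrt{\mathbf j!}$, indexed by multi-indices $\mathbf j$, form an orthonormal basis. In particular, norms multiply for products of functions of disjoint sets of coordinates.

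\emph{Binomial coefficients}. For integers $1\le A\le B$,
\begin{equation}\label{eq:binom}
A\log(1+B/A)\le\log\binom{A+B}A\le3A\log(1+B/A).
\end{equation}
Thus changing $A$ and $B$ by bounded factors changes the middle term by a bounded factor.

\begin{lemma}\label{lem:ball}
1) If $P\in\cP_l$ and $\mmd(P',P)\le\eta\theta$ with $0\le\eta\le1$, then $(1-\eta)P'+\eta\hat Q_l\in\cP_l$.

2) If $G\in L^2(\gamma_d)$ has mean zero, then $\|\mu_{G\gamma_d}\|_\cH\le s_k\|G\|_2$. If a family of such functions satisfies $E_v\ip F{G_v}^2\le\lambda\|F\|_2^2$ for all $F\in L^2(\gamma_d)$, then $E_v\|\mu_{G_v\gamma_d}\|_\cH^2\le\lambda s_k^2$.
\end{lemma}
\begin{proof}
The mixture in 1) is at distance at most $(1-\eta)(1+\eta)\theta$ from $\hat Q_l$. For 2), take an orthonormal basis of $\cH$, and subtract from each function its $\gamma_d$-mean to obtain $F_i$. Then $\|\mu_{G\gamma_d}\|_\cH^2=\sum_i\ip{F_i}G^2$ and $\sum_i\|F_i\|_2^2=s_k^2$, which give both claims.
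\end{proof}

\begin{lemma}\label{lem:high}
Let $p_1,p_2$ be polynomials of degrees at most $N_1,N_2$, and suppose that $y=|\xi|-\sqrt{N_1}-\sqrt{N_2}\ge0$. Then, with norms in $L^2(\gamma)$,
\[
\Big|\int p_1p_2e^{\ii\xi t}\,d\gamma\Big|\le e^{-y^2/2}\|p_1\|_2\|p_2\|_2.
\]
\end{lemma}
\begin{proof}
By symmetry, take $\xi\ge0$. Differentiation has norm $\sqrt N$ on polynomials of degree at most $N$. Taylor's formula therefore gives $\|p_j(\cdot+\ii y)\|_2\le e^{y\sqrt{N_j}}\|p_j\|_2$. Move the contour of integration to $\R+\ii y$, where $|e^{\ii\xi(t+\ii y)}\gamma(t+\ii y)|=e^{-\xi y+y^2/2}\gamma(t)$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:low}
Fix $0<\eta<1$. There is $\delta_N$, exponentially small in $N$, such that every $\rho\in\cM_{2N}(\gamma)$ satisfies
\[
\Big|\int e^{\ii\xi t}\,d(\rho-\gamma)\Big|\le2|\xi|\delta_N\qquad\text{for }\xi^2\le4(1-\eta)N.
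\]
\end{lemma}
\begin{proof}
Let $c_j(y)=(\ii y)^je^{-y^2/2}/\sqrt{j!}$ and $S_y=\sum_{j<N}c_j(y)h_j$. The three-term recurrence gives
\[
\partial_yS_y-\ii tS_y=\ii\sqrt N\,(c_Nh_{N-1}-c_{N-1}h_N).
\]
The functions $h_0,\dots,h_N$ are orthonormal in $L^2(\rho)$, and $|c_j(y)|^2$ are the Poisson probabilities with mean $y^2$. For $y^2\le(1-\eta)N$, the right-hand side therefore has $L^2(\rho)$ norm at most
\[
\delta_N=\big(N\Pr\{\mathrm{Poisson}((1-\eta)N)\ge N-1\}\big)^{1/2},
\]
which is exponentially small. Integrating $\partial_y(e^{-\ii yt}S_y)$ from $S_0=1$ gives $\|S_y-e^{\ii yt}\|_{L^2(\rho)}\le|y|\delta_N$. Since $\|S_y\|_{L^2(\rho)}\le1$, we get $|\int(S_y^2-e^{2\ii yt})\,d\rho|\le2|y|\delta_N$. The same holds for $\gamma$, and $\int S_y^2\,d\rho=\int S_y^2\,d\gamma$. Take $y=\xi/2$.
\end{proof}

Write $\gamma_\pm(t)=\gamma(t\mp a)$ for the centered Gaussian pair.

\begin{lemma}\label{lem:test}
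For every $\omega>0$ there is a test $\psi_\omega:\R\to[0,1]$ of the form
\begin{equation}\label{eq:psi}
\psi_\omega(t)=\frac12+\int_{-1}^1W(y)\,\frac{\sin(\omega ty)}{2\pi y}\,dy,
\end{equation}
where $W$ is a fixed bounded function. Its average error for $\gamma_-$ against $\gamma_+$ is
\[
R^*+(1+o(1))\,\frac{\pi^2a\gamma(a)}{3\omega^2}\qquad\text{as }\omega\to\infty.
\]
\end{lemma}
\begin{proof}
Let
\[
V(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\sum_{j\in\mathbb Z}\frac{\operatorname{sgn}j}{(x-j)^2}+\frac2x\Big).
\]
By \cite[Lemma 5 and Theorem 6]{vaaler}, $|V|\le1$ on $\R$ and $V'$ is integrable. Moreover, $W(y)=\frac12\int V'(x)e^{-2\pi\ii xy}dx$ equals $\pi y(1-|y|)\cot\pi y+|y|$ for $0<|y|<1$, and vanishes for $|y|\ge1$. Set $\Delta=2\pi/\omega$ and $\psi_\omega(t)=(1+V(t/\Delta))/2$. Since $V$ is odd, Fourier inversion gives \eqref{eq:psi}.

Let $D=\operatorname{sgn}-V$. The identity $\sum_j(x-j)^{-2}=\pi^2/\sin^2\pi x$ shows that, for $x>0$,
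\[
D(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big(\frac1{x^2}+2\sum_{j\ge1}\frac1{(x+j)^2}-\frac2x\Big).
\]
This is $O(x^{-3})$ by the Euler--Maclaurin formula, so $xD(x)\ge0$ is integrable. Integration by parts gives
\[
\int D(x)e^{-2\pi\ii xy}dx=\frac{1-W(y)}{\pi\ii y}=-\frac{\pi\ii y}3+O(y^2).
\]
Differentiating at zero yields $\int xD(x)\,dx=1/6$.

The excess error of $\psi_\omega$ is $\frac14\int D(t/\Delta)(\gamma_+-\gamma_-)(t)\,dt$. The ratio $(\gamma_+-\gamma_-)(t)/t$ is bounded and tends to $2a\gamma(a)$ at zero. By dominated convergence, the excess error is $(1+o(1))\Delta^2a\gamma(a)/12$, as claimed.
\end{proof}

\section{Proof of Theorem \ref{thm:all}}\label{app:all}
Throughout this appendix, $\epsilon$ is small and all constants depend only on $a$.

\begin{proof}[Proof of part 1)]
\textbf{Step 1: a perturbation with vanishing moments.} Let $q$ be a large even integer and $\omega=4\sqrt q$. For a polynomial $p$ of degree at most $q$, Lemma~\ref{lem:high} with $p_2=1$ gives
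\[
\Big|\int p(t)\sin(\omega(t-a))\,d\gamma\Big|\le e^{-9q/2}3^q\|p\|_1\le e^{-3q}\|p\|_1.
\]
By the Hahn--Banach theorem in $L^1(\gamma)$, there is a function $g_0$ with $|g_0|\le e^{-3q}$ that has the same integrals against these polynomials as $\sin(\omega(t-a))$. Put $g(t)=(\sin(\omega(t-a))-g_0(t))/2$. Then $|g|\le1$, and $g$ is orthogonal to $h_0,\dots,h_q$. Integration by parts gives
\begin{equation}\label{eq:gain}
\int_a^\infty g\,d\gamma=\frac{\gamma(a)}{2\omega}+O(\omega^{-2})\ge\frac{\gamma(a)}{12\sqrt q}.
\end{equation}
Let $G_u(x)=g(\ip ux)$. Then $\tilde P=(1+G_u)\gamma_d$ is a probability measure.

\textbf{Step 2: its effect on accurate tests.} Write $t=\ip ux$, and let $\phi^*=\mathbf1\{t>a\}$ be the Bayes test. Suppose that $P_E(\phi)<R^*+\epsilon$. Then
\[
\int|\phi-\phi^*|\,|e^{2a(t-a)}-1|\,d\gamma_d<2\epsilon.
\]
Splitting the space at $|t-a|=\sqrt\epsilon$ gives $\int|\phi-\phi^*|\,d\gamma_d\le C_1\sqrt\epsilon$.

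Choose $q$ to be the largest even integer with $\gamma(a)/(12\sqrt q)\ge(C_1+3)\sqrt\epsilon$. It is of order $1/\epsilon$. By \eqref{eq:gain}, $E_{\tilde P}[\phi]\ge E_{\gamma_d}[\phi]+3\sqrt\epsilon$. Suppose now that the sets are covering and that
\begin{equation}\label{eq:contain}
\cP_0\text{ contains a distribution }P\ge(1-\epsilon)\tilde P.
\end{equation}
Then $\bar P_E(\phi)\ge P_E(\phi)+(3\sqrt\epsilon-\epsilon)/2\ge R^*+\sqrt\epsilon$. Hence \eqref{eq:contain} implies \eqref{eq:either}.

\textbf{Step 3: averaging over directions.} The Hermite expansion of $g$ gives $|\ip{G_u}{G_v}|\le\ip uv^q$. By Schur's test, the integral operator on the sphere with kernel $\ip{G_u}{G_v}$ has norm at most
\[
\lambda=E_v\ip uv^q=\prod_{j=0}^{q/2-1}\frac{2j+1}{d+2j}.
\]
This operator is $TT^*$, where $(TF)(u)=\ip F{G_u}$. Therefore
\begin{equation}\label{eq:bessel}
E_u\ip F{G_u}^2\le\lambda\|F\|_2^2\qquad\text{for all }F\in L^2(\gamma_d).
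\end{equation}
For $d\ge4$, replacing $2j+1$ by $2j+2$ gives $1/\lambda\ge\binom{\lfloor d/2\rfloor-1+q/2}{q/2}$. By \eqref{eq:binom}, $\lambda\le e^{-8cL}$ for some $c>0$. Set $d_0=\max\{4,\lceil2/c\rceil\}$. For $d\ge d_0$ we have $L\ge d_0\log(1/(d_0\epsilon))$, so $e^{cL}\ge10/\epsilon$ when $\epsilon$ is small.

By Lemma~\ref{lem:ball} and Markov's inequality, $\mmd(\tilde P,\gamma_d)\le\epsilon s_ke^{-cL}$ outside a set of directions of measure at most $\lambda\epsilon^{-2}e^{2cL}\le e^{-cL}$. For the remaining directions, $\mmd(\tilde P,\gamma_d)\le\epsilon\theta$. Part 1) of Lemma~\ref{lem:ball} then gives \eqref{eq:contain}.
\end{proof}

\begin{proof}[Proof of part 2)]
The kernel is translation invariant, so we may take the true means to be $\pm au$. Write $x=tu+z$ with $z\perp u$. By Lemma~\ref{lem:test}, we can choose $\omega^2$ of order $1/\epsilon$ so that $\psi=\psi_\omega$ has excess error at most $\epsilon/2$ under the true pair. We construct $f\in\cH$ such that
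\begin{equation}\label{eq:minorant}
f(x)\le\psi(t)\ \text{ for all }x,\qquad E_{P_1^u}[\psi(t)-f(x)]=O(\epsilon^2),\qquad\|f\|_\cH\le e^{O(L)}.
\end{equation}

\textbf{Step 1: a window in the orthogonal directions.} Let $J=\lceil10/\epsilon\rceil$ and
\[
w(z)=e^{-\|z\|^2/(2\sigma^2)}\sum_{j\le J}\frac1{j!}\Big(\frac{\|z\|^2}{2\sigma^2}\Big)^j\in[0,1].
\]
With $y=z/\sigma$, this is the sum over $|\mathbf j|\le J$ of the functions $e^{-\|y\|^2/2}y^{2\mathbf j}/(2^{|\mathbf j|}\mathbf j!)$. They are orthogonal in the RKHS and have norm at most one. Hence $\|w\|_\cH^2\le\binom{d+J}d=e^{O(L)}$.

The quantity $1-w(z)$ is a Poisson tail probability. For $b=\min\{1,\sigma^2/2\}$, the Chernoff bound gives
\[
E[1-w(Z)]\le(1+b)^{-J}(1-b/\sigma^2)^{-(d-1)/2}\le2^{-bJ}e^{bd/\sigma^2}\le e^{-5b/\epsilon}\le\epsilon^2.
\]
Here we used $d/\sigma^2\le1/\epsilon$ and $b/\epsilon\ge\frac12\log(1/\epsilon)$.

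It now suffices to find $F$ in the one-dimensional Gaussian RKHS with $F\le\psi$, $\int(\psi-F)\,d\gamma_+=O(\epsilon^2)$ and norm $e^{O(L)}$. Since $\psi\ge0$ and $0\le w\le1$, the function $f(x)=F(t)w(z)$ then satisfies \eqref{eq:minorant}.

\textbf{Step 2: the case $\sigma^2\le2$.} Take
\begin{equation}\label{eq:sinc}
F(t)=\psi(t)\Big(\frac{\sin\epsilon t}{\epsilon t}\Big)^2.
\end{equation}
Then $0\le\psi-F\le\epsilon^2t^2/3$ and $\int F^2dt\le\pi/\epsilon$. By \eqref{eq:psi} and the Paley--Wiener theorem, the Fourier transform of $F$ is supported in $|\xi|\le\omega+2\epsilon$. The Fourier expression for the RKHS norm gives
\[
\|F\|_\cH^2=\frac1{(2\pi)^{3/2}\sigma}\int|\hat F(\xi)|^2e^{\sigma^2\xi^2/2}d\xi\le\frac\pi{\epsilon\sigma}e^{\sigma^2(\omega+2\epsilon)^2/2}=e^{O(d+\log(1/\epsilon))}.
\]
In this case $d\le2/\epsilon$, so $d=O(L)$ by \eqref{eq:binom}. Also, $\log(1/\epsilon)\le L$.

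\textbf{Step 3: the case $\sigma^2>2$.} Here $d\epsilon>1$ and $\sigma^2\le2d\epsilon$. The function $\psi$ is bounded by one and has exponential type at most $\omega$, so Bernstein's inequality gives $|\psi^{(i)}|\le\omega^i$. Let $r$ be the smallest even integer with $r\ge100\omega^2$. Let $p$ be the Taylor polynomial of $\psi$ at zero of degree $r-1$, minus $(\omega t)^r/r!$. Then $0\le\psi-p\le2(\omega t)^r/r!$, and
\[
\|\psi-p\|_{L^2(\gamma_+)}\le2\Big(\frac{e\omega(a+\sqrt{2r})}r\Big)^r\le2^{1-r}.
\]
Let $w_1$ be the one-dimensional version of $w$, and take $F=pw_1\le\psi$. The Chernoff bound gives $\int(1-w_1)\,d\gamma_+\le2^{-J}\int e^{t^2/4}d\gamma_+=O(2^{-J})$. By the Cauchy--Schwarz inequality,
\[
\int(\psi-F)\,d\gamma_+=O(2^{-r}+2^{-J/2})=O(\epsilon^2).
\]

To bound the norm, expand $F$ in the functions $e^{-y^2/2}y^{i+2j}$, where $y=t/\sigma$, $i\le r$ and $j\le J$. Since $(i+2j)!\le2^{i+4j}i!(j!)^2$, the term indexed by $(i,j)$ has norm at most
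\[
\frac{(\omega\sigma)^i}{i!}\,\frac{\sqrt{(i+2j)!}}{2^jj!}\le\frac{(\sqrt2\,\omega\sigma)^i\,2^j}{\sqrt{i!}}\le\sigma^r2^Je^{\omega^2}.
\]
Thus $\log\|F\|_\cH=O(\epsilon^{-1}\log(2d\epsilon))=O(L)$, by \eqref{eq:binom}.

\textbf{Step 4: the worst-case error.} Every $P\in\cP_1$ is within MMD $2\theta$ of $P_1^u$. By \eqref{eq:minorant},
\[
E_P[\psi]\ge E_P[f]\ge E_{P_1^u}[\psi]-O(\epsilon^2)-2\theta e^{O(L)}\ge E_{P_1^u}[\psi]-\epsilon/2,
\]
provided that $\theta\le e^{-CL}$ with $C$ large. Since $1-\psi(t)=\psi(-t)$, the same argument applies to $1-\psi$ under $H_0$. Hence $R_1\le\bar P_E(\psi)\le R^*+\epsilon$.
\end{proof}

\section{Proofs of Propositions \ref{prop:features} and \ref{prop:learn}}\label{app:features}
\begin{proof}[Proof of Proposition~\ref{prop:features}]
Take $G_u$, $\tilde P$ and $\lambda$ from Appendix~\ref{app:all}. Let $A_u$ be the projection of $G_u$ in $L^2(\gamma_d)$ onto the span of $1$ and the coordinates of $f$. It has mean zero, so its positive and negative parts $A_u^\pm$ have a common integral $\beta_u$. By \eqref{eq:bessel}, $E_u[\beta_u]\le\frac12\sqrt{(M+1)\lambda}\le e^{-7cL/2}$.

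The probability measures
\[
P'=\frac{\tilde P+A_u^-\gamma_d}{1+\beta_u},\qquad P''=\frac{\gamma_d+A_u^+\gamma_d}{1+\beta_u}
\]
give the same mean to $f$. If the null training samples were drawn from $P''$, the set $\cP_0$ would contain $P''$, and hence $P'$, with probability at least $1-\delta$. The total variation distance from $P''$ to $\gamma_d$ is at most $\beta_u$. Under the actual sampling distribution, this probability is therefore at least $1-\delta-m\beta_u$.

If also $\beta_u\le\epsilon$, then \eqref{eq:contain} holds. The probability that \eqref{eq:contain} fails or the sets are not covering is at most $3\delta+(m+1/\epsilon)E_u[\beta_u]\le3\delta+e^{-cL}$. Step 2 in the proof of part 1) of Theorem~\ref{thm:all} does not use the shape of the sets, and it gives the conclusion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
We may assume that $\epsilon$ is small. Use the test $\psi(\ip vx-a)$, with $\psi$ as in Appendix~\ref{app:all}. The law of $\ip vx-a$ is $\gamma_-$ under $P_0^u$, and is within total variation $O(\tau)$ of $\gamma_+$ under $P_1^u$. With $F$ from \eqref{eq:sinc}, the functions $F(\pm(\ip vx-a))$ are lower bounds for the test and its complement. They lie in the RKHS of $k_v$, with a norm $B$ that depends only on $a$ and $\epsilon$. As in Step 4 above, $R_1\le R^*+\epsilon/2+O(\epsilon^2+\tau)+2\theta B$. Choose $\tau$ and $\theta_0$ small.
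\end{proof}

\section{Proof of Theorem \ref{thm:stair}}\label{app:stair}
In both parts, the inequality for $R_n$ follows from the statement about distributions. Apply the channel or the projection to each sample, and then apply a test for the other problem. Each worst-case error increases by at most $n\eta_d$.

Let $\nu$ be either $\nu_0$ or $\nu_1$. Both parts use the following correction of moments. For every $z=(z_0,\dots,z_{q+1})$, there is a continuous, compactly supported function $\kappa_z$ such that
\begin{equation}\label{eq:correct}
\int t^i\kappa_z(t)\,dt=z_i\quad(0\le i\le q+1),\qquad|\kappa_z|\le C_0\|z\|\,\nu.
\end{equation}
Indeed, take $\kappa_z(t)=p(t)(1-|t|)_+\nu(t)$ with $p$ a polynomial of degree at most $q+1$. The equations for its coefficients have a positive definite matrix.

\begin{proof}[Proof of part 1)]
Fix $0<\eta<1$. We prove the claim with $4\eta$ in place of $\eta_d$ for all large $d$. Letting $\eta$ decrease to zero slowly enough then gives the theorem.

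\textbf{Step 1: finitely many perturbations.} For $\rho\in\cM_q(\nu)$, let $f_\rho$ be the density obtained by adding independent triangular noise of small width. Its moments up to order $q$ do not depend on $\rho$. Choose one width, for both hypotheses, such that the vector of these moments is within $\eta/(8C_0)$ of that of $\nu$.

We claim that for each $\rho$ there is a continuous, compactly supported $\zeta$ with
\begin{equation}\label{eq:zeta}
\int t^i\zeta\,dt=0\quad(0\le i\le q+1),\qquad\nu+\zeta\ge\frac\eta2\nu,\qquad\int|\nu+\zeta-f_\rho|\,dt\le4\eta.
\end{equation}
Let $\zeta_1=(1-\eta)\chi\,(f_\rho-\nu)$, where $0\le\chi\le1$ is a continuous, compactly supported cutoff. Make $\chi$ so wide that $\int(1-\chi)(f_\rho+\nu)\le\eta/2$ and the moments of $\zeta_1$ up to order $q$ have norm at most $\eta/(4C_0)$.

Since $q+1$ is odd, the moment of order $q+1$ of $\zeta_1$ can be cancelled by a nonnegative continuous function $\zeta_2$ supported in $[B,B+1]$ or in $[-B-1,-B]$. The lower moments of $\zeta_2$ are $O(1/B)$. For large $B$, we have $\int\zeta_2\le\eta/2$, and the moment vector $z$ of $\zeta_1+\zeta_2$ has norm at most $\eta/(2C_0)$. Then $\zeta=\zeta_1+\zeta_2-\kappa_z$ satisfies \eqref{eq:zeta}.

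If $q\ge2$, the densities $f_\rho$ are uniformly bounded, uniformly Lipschitz and tight. They are therefore totally bounded in $L^1$. So there is a finite family of functions $\zeta$, satisfying the first two conditions in \eqref{eq:zeta}, such that every $f_\rho$ is within total variation $3\eta$ of one of the densities $\nu+\zeta$. The channel adds the triangular noise to its input, places the result along $u$, and adds a standard Gaussian vector in $u^\perp$. If $q=0$, the channel first replaces its input by zero, so that only $\rho=\delta_0$ is needed.

Let $P_\zeta^u$ be the hidden-direction law with density $\nu+\zeta$ along $u$. It remains to show, for each of the finitely many $\zeta$, that the corresponding ball contains a distribution within total variation $o(1)$ of $P_\zeta^u$.

\textbf{Step 2: directions that the kernel does not detect.} Let $\gamma^{(d)}$ be the density of $\sqrt d$ times one coordinate of a uniform direction. It converges to $\gamma$ uniformly on compact sets. For large $d$, define
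\[
g_d=\zeta/\gamma^{(d)},\qquad t_v(x)=\sqrt d\,\ip vx/\|x\|,\qquad G_v(x)=g_d(t_v(x)),
\]
with $g_d=0$ outside the support of $\zeta$. Then $g_d\to\zeta/\gamma$ uniformly, and $G_v$ has mean zero under $\gamma_d$.

Consider the integral operator on the sphere with kernel $g_d(\sqrt d\ip vy)$. By the Funk--Hecke formula \cite{atkinson}, it acts on the spherical harmonics of degree $j$ as a scalar $\lambda_j$, which is the integral of $\zeta$ against a polynomial of degree $j$. Thus $\lambda_j=0$ for $j\le q+1$. If $D_j$ is the dimension of the space of these harmonics, the Hilbert--Schmidt norm gives $\sum_jD_j\lambda_j^2\le\|g_d\|_\infty^2$. The numbers $D_j$ are nondecreasing in $j$, and $D_{q+2}\sim d^{q+2}/(q+2)!$. The squared operator norm is therefore $O(d^{-(q+2)})$.

Averaging a function $F\in L^2(\gamma_d)$ over the radius first, we get $E_v\ip F{G_v}^2\le O(d^{-(q+2)})\|F\|_2^2$. By Lemma~\ref{lem:ball} and Markov's inequality, for each kernel at least half of the directions $v$ satisfy
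\begin{equation}\label{eq:blind}
\|\mu_{G_v\gamma_d}\|_\cH\le C_2s_kd^{-(q+2)/2},
\end{equation}
where $C_2$ does not depend on the kernel or on $d$.

The directions at distance more than $\tau$ from a set of measure at least $1/2$ have measure at most $2e^{-d\tau^2/4}$ \cite[Ch.~14]{matousek}. By the assumption on $\mathcal K_d$, we can choose $\tau=\tau_d$ so that $\tau^2\log d\to0$ and $|\mathcal K_d|e^{-d\tau^2/4}\to0$. Take a union bound. Outside a set of directions $u$ of measure $o(1)$, for every $k\in\mathcal K_d$ and every $\zeta$ there is a direction $v$ that satisfies \eqref{eq:blind} and $\|u-v\|\le\tau$.

\textbf{Step 3: a member of the ball.} Fix such $u$ and $v$, and write $t=\ip ux$. The true law has density $(\nu/\gamma)(t)$ with respect to $\gamma_d$. For a small fixed $\delta_0>0$, let $A=\{x:|t_v(x)-t|\le\delta_0\}$. We have
\[
|t_v(x)-t|\le|t_v(x)|\,\big|\|x\|/\sqrt d-1\big|+|\ip{u-v}x|.
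\]
Where $G_v\ne0$, the factor $|t_v(x)|$ is bounded. Gaussian tail bounds therefore give
\[
\gamma_d(\{G_v\ne0\}\setminus A)\le e^{-\Omega(d)}+2e^{-\delta_0^2/(8\tau^2)},
\]
which tends to zero faster than any power of $d$.

Let $\tilde G=G_v\mathbf1_A-c_d\mathbf1\{|t|\le1\}$, with $c_d$ chosen so that $\tilde G$ has mean zero. Both $c_d$ and $\|\tilde G-G_v\|_2$ tend to zero faster than any power of $d$. By \eqref{eq:zeta}, $(\nu+\zeta)/\gamma$ is bounded below by a positive constant on each compact set. Also, $\zeta/\gamma$ is uniformly continuous with compact support. It follows that $(\nu/\gamma)(t)+\tilde G\ge0$ everywhere, if $\delta_0$ is small and $d$ is large.

Thus $P'=P_l^u+\tilde G\gamma_d$ is a probability measure. Under $\gamma_d$, $t_v(x)-t\to0$ in probability, uniformly in $u$ and $v$. By bounded convergence, the total variation distance between $P'$ and $P_\zeta^u$ is $o(1)$. Finally, \eqref{eq:blind} and Lemma~\ref{lem:ball} give
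\[
\mmd(P',P_l^u)\le(C_2+o(1))s_kd^{-(q+2)/2}\le O(1/b_d)\,\theta.
\]
By part 1) of Lemma~\ref{lem:ball}, $\cP_l$ contains a distribution within total variation $O(1/b_d)$ of $P'$. All the estimates are uniform in the kernel and the centers.
\end{proof}

\begin{proof}[Proof of part 2)]
Choose a compact interval $I\subset(0,\infty)$ with $\Pi(I)>0$, and let $P\in\cP_l$. The squared MMD for \eqref{eq:mixture} is the $\Pi$-average of the squared Gaussian MMDs. Hence, for some $\beta\in I$, the MMD between $P$ and $P_l^u$ for the Gaussian kernel with $\sigma^2=\beta d$ is $O(\theta)$. The estimates below are uniform over $\beta\in I$.

Let $S(x)=\|x\|^2/(2\beta d)$ and $S_0=1/(2\beta)$. In the RKHS of this Gaussian kernel, $\ip ux^ie^{-S}$ has norm $(\beta d)^{i/2}\sqrt{i!}$. The function $(S-S_0)^2e^{-S}$ is a combination of $O(d^2)$ basis functions with bounded coefficients, so it has norm $O(d)$. Since $q\ge2$, all of these norms are $o(1/\theta)$ for $i\le q$. Under $P_l^u$, $S\to S_0$ in probability. By dominated convergence, the positive measure $P'=e^{S_0-S}P$ therefore satisfies
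\[
\int\ip ux^i\,dP'=\int t^i\nu_l(t)\,dt+o(1)\quad(0\le i\le q),\qquad\int(S-S_0)^2\,dP'=o(1).
\]

Thus $P'$ has mass $1+o(1)$, all but $o(1)$ of which lies on a set where $|S-S_0|=o(1)$. On that set $dP/dP'=1+o(1)$. Since $P$ has mass one, the total variation norm of $P-P'$ is $o(1)$.

Let $\rho'$ be the projection of $P'$ on $u$. Let $z$ list the moments of $\rho'-\nu_l$ up to order $q$, followed by a zero, and put $\eta=C_0\|z\|=o(1)$. By \eqref{eq:correct}, the measure $(1-\eta)(\rho'-\kappa_z)+\eta\nu_l$ is nonnegative and belongs to $\cM_q(\nu_l)$. It is within total variation $o(1)$ of the projection of $P$, uniformly in $P$ and $u$.
\end{proof}

\section{Proofs of Theorem \ref{thm:moment} and Proposition \ref{prop:exponent}}\label{app:moment}
By translation, we replace $\nu_0,\nu_1$ with $\gamma_-,\gamma_+$. Write $q=2N$. If two uncertainty sets contain distributions that both dominate a common measure of mass $w$, then their minimax error with $n$ samples is at least $w^n/2$.

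\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Fix $0<\eta<1$.

\textbf{Upper bound.} Take $\omega^2=4(1-\eta)N$. Translation changes characteristic functions only by a phase. Hence \eqref{eq:psi} and Lemma~\ref{lem:low} give $|\int\psi_\omega\,d(\rho-\gamma_\pm)|=O(\omega\delta_N)$ for all $\rho\in\cM_q(\gamma_\pm)$. This is exponentially small, so Lemma~\ref{lem:test} gives
\[
R_1^{(q)}\le R^*+(1+o(1))\,\frac{\pi^2a\gamma(a)}{6(1-\eta)q}.
\]

\textbf{Lower bound.} Take $\omega^2=4(1+\eta)N$ and $\Delta=2\pi/\omega$. Let $\ell_\pm$ be the measure that puts mass $\Delta\gamma_\pm(j\Delta)$ at $j\Delta$, for each $j\in\mathbb Z$. For a real polynomial $p$ of degree at most $N$, Poisson summation and Lemma~\ref{lem:high} give
\[
\int p^2\,d\ell_\pm=\sum_{j\in\mathbb Z}\int p^2e^{\ii j\omega t}\,d\gamma_\pm\le(1+\beta_N)\int p^2\,d\gamma_\pm,\qquad\beta_N=2\sum_{j\ge1}e^{-(j\omega-2\sqrt N)^2/2}.
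\]
The number $\beta_N$ is exponentially small in $N$. The signed measure $\gamma_\pm-\ell_\pm/(1+2\beta_N)$ is strictly positive on all such nonzero squares. Its moments up to order $q$ are therefore those of a positive measure. Adding that measure to $\ell_\pm/(1+2\beta_N)$ gives a member of $\cM_q(\gamma_\pm)$.

These two distributions both dominate $\min\{\ell_-,\ell_+\}/(1+2\beta_N)$. By the Euler--Maclaurin formula on each half-line, the mass of $\min\{\ell_-,\ell_+\}$ is
\[
\Delta\sum_{j\in\mathbb Z}\gamma(|j|\Delta+a)=2R^*+\frac{\Delta^2a\gamma(a)}6+O(\Delta^3).
\]
Since $\Delta^2=2\pi^2/((1+\eta)q)$, we obtain
\[
R_1^{(q)}\ge R^*+(1+o(1))\,\frac{\pi^2a\gamma(a)}{6(1+\eta)q}.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
For a polynomial of degree at most $N$, the Cauchy--Schwarz inequality gives $p(0)^2\le\big(\sum_{j\le N}h_j(a)^2\big)\int p^2\,d\gamma_\pm$. Let $y=N/a^2\le1/2$. By Mehler's formula,
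\[
\sum_{j\le N}h_j(a)^2\le y^{-N}\sum_{j\ge0}y^jh_j(a)^2=\frac{y^{-N}e^{a^2y/(1+y)}}{\sqrt{1-y^2}}<2\Big(\frac{ea^2}N\Big)^N.
\]
Let $w$ be the reciprocal of the right-hand side. Subtracting an atom of mass $w$ at zero from $\gamma_\pm$ leaves a signed measure that is strictly positive on the nonzero squares. As above, each moment class therefore contains a distribution with mass at least $w$ at zero.

By part 1) of Theorem~\ref{thm:stair}, $\cP_0$ and $\cP_1$ contain distributions that dominate a common measure of mass at least $w-2\eta_d$. For large $d$, it follows that $R_n\ge(w-2\eta_d)^n/2$ for all $n$. Taking logarithms proves the claim.
\end{proof}

\end{document}
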